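# STEEPEST DESCENT APPROXIMATIONS IN UNIFORMLY SMOOTH SPACES: UNBOUNDED ACCRETIVE OPERATORS AND A CRITERION ON THE OPERATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $E$ be a real uniformly smooth Banach space and let $A:E\to E$ have a zero. The Xu–Roach–Chidume inequality is shown to imply strong convergence of the steepest descent approximation for every accretive $A$, with no boundedness or continuity assumption. The steps tend to zero, have infinite sum, and lie below a constant depending on $A$, the initial value and the function in the inequality.

For the process with errors, this inequality on the iterates is then replaced by a necessary and sufficient inequality on the operator, in which the derivative of a smooth functional takes the place of the duality mapping. For accretive $A$, its local form characterizes convergence from every initial value. For arbitrary $A$, its global form together with boundedness characterizes uniform convergence. The last equivalence holds precisely in the superreflexive spaces.

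## 1. INTRODUCTION

Let $E\neq\{0\}$ be a real Banach space. If $E$ is uniformly smooth, its normalized duality mapping $j$ is single-valued, is the derivative of $\frac12\|\cdot\|^2$, is uniformly continuous on bounded sets, and satisfies

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle. \tag{1}$$

The spaces that have an equivalent uniformly smooth norm are the ***superreflexive*** spaces [4].

Let $\Phi$ be the set of strictly increasing functions $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Let $A$ be an operator in a uniformly smooth space, with domain $D(A)$ and set of zeros $N(A)$. It is ***accretive*** if

$$\langle Ax-Ay,j(x-y)\rangle\ge0\qquad(x,y\in D(A)),$$

and ***φ-strongly accretive*** if the right side can be raised to $\varphi(\|x-y\|)\|x-y\|$ with $\varphi\in\Phi$. The prefix ***quasi*** means that $N(A)\ne\emptyset$ and that the inequality is required only for $y\in N(A)$. A quasi-accretive operator satisfies ***Condition I*** if $\langle Ax,j(x-x^*)\rangle=0$ with $x^*\in N(A)$ forces $Ax=0$. An operator is ***bounded*** if it maps bounded sets to bounded sets.

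We study the steepest descent approximation

$$x_{n+1}=x_n-c_nAx_n,\qquad n\ge0. \tag{2}$$

Xu and Roach [16] found a criterion for its convergence. Chidume gave the following version, in which $b$ is the function in Reich's inequality for $E$.

**Theorem C** (Chidume [1, Theorem 3]) Let $E$ be uniformly smooth, and let $A:E\to E$ be bounded and quasi-accretive and satisfy Condition I. Suppose that $0<c_n\le T(x_0)$ for a suitable constant $T(x_0)$, that $c_n\to0$, that $\sum c_n=\infty$ and that $\sum c_nb(c_n)<\infty$. Then (2) converges strongly to $x^*\in N(A)$ if and only if, for some $\varphi\in\Phi$,

$$\langle Ax_n,j(x_n-x^*)\rangle\ge\varphi(\|x_n-x^*\|)\|x_n-x^*\|,\qquad n\ge0. \tag{3}$$

In [1] and [16] the constant $T(x_0)$ is computed from $\varphi$. Thus $\varphi$ is regarded as given in the sufficiency part, and we follow this convention.

The theory was later extended to Ishikawa processes by Zhou and Jia [18]. Morales and Chidume [13] treated bounded demicontinuous operators of strongly accretive type. Kohlenbach and Powell [8] unified a number of subsequent results and supplied rates of convergence.

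Two limitations remain. First, the versions of Theorem C known to us assume that $A$ is bounded, at least on a large ball, or impose a growth or uniform continuity condition that implies this, or assume a bound along the iterates. An everywhere defined accretive operator need not be bounded, even on a Hilbert space.

Second, (3) is a condition on the sequence whose convergence is in question. When it is imposed at all points, and so becomes a condition on $A$, it is no longer necessary. This already happens for linear accretive operators in the plane (Remark 2).

This paper addresses both points.

Theorem 1 proves the sufficiency of (3) for every operator on $E$ that is *either* bounded *or* accretive. It contains Theorem C, allows errors, and does not use $\sum c_nb(c_n)<\infty$.

Theorem 2 shows that, if $j$ is replaced by the derivative of a suitable functional, the resulting inequality on $A$, together with boundedness, is necessary and sufficient for uniform convergence of the process with errors. Neither quasi-accretivity, Condition I nor continuity is assumed.

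Theorem 3 combines the two for accretive operators, bounded or not. For these, the inequality near the zero is equivalent to ordinary convergence of the process with errors. Moreover, convergence under all small vanishing errors need only be known for one initial value and one sequence of steps.

Several of our tools have earlier sources. Comparison of (2) with the evolution equation $u'=-Au$ is used in [17], and the differential estimate behind Lemma 3 is of the type introduced by Kato [7]. Lemma 2 is the usual Lyapunov argument. The necessity part of Theorem 2 is a converse Lyapunov theorem. Its closest predecessors are the theorem of Clarke, Ledyaev and Stern [2], which gives smooth functionals for differential inclusions in finite dimensions, and that of Mironchenko and Wirth [12], which gives Lipschitz functionals for systems with Lipschitz nonlinearities in Banach spaces. In Theorem 2 there is no compactness, and the evolution equation may have no solutions.

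The idea of building Lyapunov functions by penalizing deviations from the dynamics appears in [14] and [15]. Our smoothing extends that of Lasry and Lions [11]. It combines infimal convolution with the insertion argument of Kryštof [9], as in Johanis [6]. What we need in addition is that this smoothing almost preserves local directional inequalities.

We shall use the following known fact, whose short proof we recall.

**Lemma 1** (Fitzpatrick, Hess and Kato [5]) Let $E$ be uniformly smooth and let $A:E\to E$ be accretive. Then $A$ is locally bounded. Hence, for each compact set, $A$ is bounded on its $\rho$-neighbourhood for some $\rho>0$.

**Proof.** Otherwise, after a translation, there are $x_n\to0$ with $\lambda_n=\|Ax_n\|\to\infty$. We have $\omega_n=\sup_{\|y\|\le1}\|j(y-x_n)-j(y)\|\to0$. For $\|y\|\le1$, accretivity gives

$$\langle Ax_n,j(y)\rangle\le\|Ay\|(1+\|x_n\|)+\lambda_n\omega_n .$$

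Since $E$ is reflexive, $j$ maps the unit ball onto the dual unit ball. By the uniform boundedness principle, $Ax_n/(1+\lambda_n\omega_n)$ is a bounded sequence. But its norm is $(\lambda_n^{-1}+\omega_n)^{-1}\to\infty$. ∎

## 2. MAIN RESULTS

Fix $x^*\in N(A)$ and let $B_r$ be the closed ball of radius $r$ about $x^*$. In all proofs we translate so that $x^*=0$. We consider (2) with errors:

$$x_{n+1}=x_n-c_n(Ay_n+e_n),\qquad c_n>0,\quad y_n\in D(A). \tag{4}$$

Put

$$t_n=c_0+\dots+c_{n-1},\qquad\delta_n=\max\{c_n,\|y_n-x_n\|,\|e_n\|\}.$$

A finite or infinite sequence satisfying (4) is a ***δ-orbit*** of $A$ if every $\delta_n\le\delta$. An infinite $\delta$-orbit is ***δ-admissible*** if $\delta_n\to0$ and $\sum c_n=\infty$. An orbit is ***exact*** if $y_n=x_n$ and $e_n=0$ for all $n$, so that (4) reduces to (2).

We say that the process ***converges uniformly*** to $x^*$ if the following holds:

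**(U)** For all $R,\varepsilon>0$ there are $\delta,\tau>0$ such that every $\delta$-orbit starting in $B_R$ satisfies $x_n\in B_\varepsilon$ whenever $t_n\ge\tau$.

A ***potential*** at $x^*$ is a Fréchet differentiable function $V:E\to[0,\infty)$ such that

(i) $V'$ is uniformly continuous, and hence bounded, on bounded sets;

(ii) $V(x^*)=0$, and $\inf\{V(x):\|x-x^*\|\ge r\}>0$ for every $r>0$;

(iii) $V(x)\to\infty$ as $\|x\|\to\infty$.

The inequality that will replace (3) is

$$\langle Ax,V'(x)\rangle\ge\varphi(\|x-x^*\|)\|x-x^*\|. \tag{5}$$

In a uniformly smooth space, $V(x)=\frac12\|x-x^*\|^2$ is a potential with $V'(x)=j(x-x^*)$.

**Lemma 2** Let $A$ be a bounded operator with arbitrary domain. Suppose that (5) holds on $D(A)$ for a potential $V$ and some $\varphi\in\Phi$. Then:

(a) (U) holds.

(b) For each $\varepsilon>0$ there is $\delta>0$ such that all $\delta$-orbits starting in $B_\delta$ stay in $B_\varepsilon$.

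(c) For each $R>0$ there is $T>0$ such that all $T$-admissible orbits starting in $B_R$ converge strongly to $x^*$.

**Proof.** Fix $R$ and $\varepsilon$. Let $\ell=1+\sup_{B_R}V$, and choose $K$ with $\{V\le\ell\}\subset B_K$. Choose $M$ with $\|Ay\|+1\le M$ on $D(A)\cap B_{K+1}$. Take

$$0<\lambda<\min\Big\{\ell,\inf_{\|x\|\ge\varepsilon}V(x)\Big\},$$

and then $s\in(0,1)$ with $V\le\lambda$ on $B_{3s}$. Put $\eta=s\varphi(s)/2$.

Consider a step of a $\delta$-orbit with $V(x_n)\le\ell$, where $\delta\le\min\{s,s/M\}$. Then $\|x_{n+1}-x_n\|\le s$. If $\|x_n\|\le2s$, it follows that $V(x_{n+1})\le\lambda$. Otherwise $\|y_n\|\ge s$, and by the mean value theorem

$$V(x_{n+1})=V(x_n)-c_n\langle Ay_n+e_n,V'(\xi)\rangle,\qquad\xi\in B_{K+1},\quad\|\xi-y_n\|\le(M+1)\delta .$$

By (5) and (i), this is at most $V(x_n)-\eta c_n$ once $\delta$ is small enough, independently of the orbit. Induction gives

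$$V(x_n)\le\max\{\lambda,\,V(x_0)-\eta t_n\}\qquad\text{whenever }V(x_0)\le\ell .$$

This proves (a), with $\tau=\ell/\eta$, and also (b).

For (c), let $T$ be the $\delta$ given by (U) for the pair $(R,1)$. A $T$-admissible orbit starting in $B_R$ eventually lies in $B_1$. Now apply (U), for the pair $(1,\varepsilon)$, to a sufficiently late tail. ∎

We shall use Lemma 2 in the following local form.

**(L)** Suppose that the restriction $A_0$ of $A$ to $D(A)\cap B_{2\rho}$ satisfies the hypotheses of Lemma 2. Then there is $r>0$ such that every $r$-orbit of $A$ starting in $B_r$ is an orbit of $A_0$, and converges to $x^*$ if it is $r$-admissible.

Indeed, by (b) and (c), choose $r\le\rho$ such that the $r$-orbits of $A_0$ starting in $B_r$ stay in $B_\rho$ and the admissible ones converge. By induction, an $r$-orbit of $A$ starting in $B_r$ has all its points $y_n$ in $B_{2\rho}$.

The next lemma takes the place of boundedness. It confines orbits with small steps to a thin neighbourhood of a compact curve.

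**Lemma 3** Let $E$ be uniformly smooth and let $A:E\to E$ be accretive. Let $p_h$ be the piecewise affine function with $p_h(nh)=(I-hA)^nx$.

(a) As $h\to0$, $p_h(t)$ converges to a limit $S(t)x$, uniformly on bounded intervals. Each $S(t)$ is nonexpansive and fixes the zeros of $A$.

(b) Given $M,\rho,\tau,\varepsilon>0$, there is $\delta>0$, independent of $x$, with the following property. Suppose that $\|z\|\le M$ and $\|Az\|\le M$ for all $z$ within distance $\rho$ of $\{S(t)x:0\le t\le\tau\}$. Then every $\delta$-orbit starting at $x$ satisfies

$$\|x_n-S(t_n)x\|\le\varepsilon,\qquad\|y_n\|\le M,\qquad\|Ay_n\|\le M\qquad\text{whenever }t_n\le\tau .$$

By Lemma 1, suitable $M$ and $\rho$ exist for every $x$ and $\tau$.

**Proof.** The *polygon* of an orbit is the piecewise affine function $p$ with $p(t_n)=x_n$. Let $p,q$ be polygons of two $\delta$-orbits, with $\delta\le1$. Suppose that all points $y_n$ used by either orbit before time $t$ satisfy $\|y_n\|,\|Ay_n\|\le M$.

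At each earlier time other than a vertex, $p'=-Ay-e$ and $q'=-A\bar y-\bar e$, where

$$\|p-y\|,\ \|q-\bar y\|\le(M+2)\delta,\qquad\|e\|,\ \|\bar e\|\le\delta .$$

The derivative of $\|p-q\|^2$ is $2\langle p'-q',j(p-q)\rangle$. Replacing $j(p-q)$ by $j(y-\bar y)$, and using accretivity and the uniform continuity of $j$, we obtain

$$\|p(t)-q(t)\|^2\le\|p(0)-q(0)\|^2+t\,\kappa_M(\delta). \tag{6}$$

Here $\kappa_M$ depends only on $M$ and $E$, and $\kappa_M(\delta)\to0$ as $\delta\to0$.

(a) Call $\tau\ge0$ *good* if $p_h$ converges uniformly on $[0,\tau]$. Zero is good. Let $\tau^*$ be the supremum of the good numbers and let $u$ be the limit function.

We first show that it is impossible for $\tau^*$ to be finite and for $u$ to extend continuously to $[0,\tau^*]$. In that case, choose $M,\rho$ such that $\|z\|,\|Az\|\le M$ within distance $\rho$ of $u([0,\tau^*])$. Put $\sigma=\rho/(2M)$ and $\tau=\max\{0,\tau^*-\sigma/2\}$. For small $h$, $p_h$ is within $\rho/2$ of $u$ on $[0,\tau]$. Its speed is at most $M$ as long as its vertices stay in the $\rho$-neighbourhood, so they stay there up to time $\tau+\sigma$. By (6), the family $p_h$ is uniformly Cauchy on $[0,\tau+\sigma]$. This contradicts $\tau+\sigma>\tau^*$.

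In particular $\tau^*>0$. On a good interval, Lemma 1 bounds the values of $A$ at the vertices of $p_h$, uniformly for small $h$. Hence $\|u(s)-u(0)\|\le M_0s$ for some $M_0$ and all small $s$. For the same reason, (6) applies to $p_h$ and $p_h(\cdot+s)$ with $h=s/m$. Letting $m\to\infty$, we get

$$\|u(t+s)-u(t)\|\le\|u(s)-u(0)\|\le M_0s\qquad(t+s<\tau^*).$$

Thus $u$ is Lipschitz on $[0,\tau^*)$, and the preceding paragraph forces $\tau^*=\infty$. Applying (6) to two initial values shows that $S(t)$ is nonexpansive. If $Ax=0$, every $p_h$ is constant.

(b) We may assume $\varepsilon\le\rho/2$. Take $\delta\le\min\{1,\rho/2\}$ with $\tau\kappa_M(\delta)\le\varepsilon^2$. Suppose that $t_n\le\tau$ and that the assertions hold for all smaller indices. Apply (6) on $[0,t_n]$ to the polygon of the orbit and to $p_h$, and let $h\to0$. This gives $\|x_n-S(t_n)x\|\le\varepsilon$. Then $y_n$ is within $\rho$ of $S(t_n)x$, which gives the other two bounds. ∎

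**Theorem 1** Let $E$ be a real uniformly smooth Banach space. Let $A:E\to E$ be either bounded or accretive, and let $x^*\in N(A)$. For every $x_0\in E$ and $\varphi\in\Phi$ there is $T=T(x_0,\varphi)>0$ such that every $T$-admissible orbit starting at $x_0$ and satisfying

$$\langle Ay_n,j(y_n-x^*)\rangle\ge\varphi(\|y_n-x^*\|)\|y_n-x^*\|,\qquad n\ge0, \tag{7}$$

converges strongly to $x^*$.

Conversely, if $A$ is quasi-accretive and satisfies Condition I, then every exact orbit converging to $x^*$ satisfies (7) for some $\varphi\in\Phi$.

**Proof. Necessity** This part is as in [16]. If $Ax_n=0$, the exact orbit is constant from $n$ on, so $x_n=0$. Hence $a_n=\langle Ax_n,j(x_n)\rangle/\|x_n\|>0$ whenever $x_n\ne0$. For $t>0$, only finitely many $n$ have $\|x_n\|\ge t$. We may therefore take $\varphi(0)=0$ and

$$\varphi(t)=\frac t{1+t}\min\big(\{1\}\cup\{a_n:\|x_n\|\ge t\}\big),\qquad t>0 .$$

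**Sufficiency** Let $D=\{y:\langle Ay,j(y)\rangle\ge\varphi(\|y\|)\|y\|\}$. An orbit satisfying (7) is an orbit of $A|_D$, and $A|_D$ satisfies (5) with $V=\frac12\|\cdot\|^2$. If $A$ is bounded, Lemma 2(c) finishes the proof.

Let $A$ be accretive. By Lemma 1 it is bounded on some $B_{2\rho}$. Let $r$ be given by (L) for $A|_D$. It suffices to find $T\le r/2$ for which every orbit under consideration meets $B_r$, since (L) then applies to a tail.

Put $\eta=\frac r2\varphi(\frac r2)$ and $\tau=1+\|x_0\|^2/\eta$. By Lemma 3(b) there is $M$ such that, for all small $T$, every $T$-orbit starting at $x_0$ has $\|y_n\|,\|Ay_n\|\le M$ for $t_n\le\tau$.

Suppose that $t_n\le\tau$ and $x_n\notin B_r$. Then $\langle Ay_n,j(y_n)\rangle\ge\eta$ and $\|x_{n+1}-y_n\|\le(M+2)T$. By (1) and the uniform continuity of $j$,

$$\|x_{n+1}\|^2\le\|x_n\|^2-2c_n\langle Ay_n+e_n,j(x_{n+1})\rangle\le\|x_n\|^2-\eta c_n,$$

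provided $T$ is small enough in terms of $M$, $\eta$ and $E$. If the orbit never met $B_r$, summing up to the first $N$ with $t_N>\tau$ would give $\|x_N\|^2\le\|x_0\|^2-\eta\tau<0$. ∎

**Corollary** Let $E$ be a real uniformly smooth Banach space, and let $A:E\to E$ be accretive and $\varphi$-strongly quasi-accretive. (For instance, $A$ may be any $\varphi$-strongly accretive operator with a zero.) For every $x_0$ there is $T(x_0)>0$ such that (2) converges strongly to the unique zero of $A$ whenever $0<c_n\le T(x_0)$, $c_n\to0$ and $\sum c_n=\infty$.

**Proof.** The zero is unique and (7) holds automatically, both by $\varphi$-strong quasi-accretivity. ∎

**Remark 1** On $\ell^2$, the operator $A(\xi_k)_{k\ge1}=(\xi_k+\xi_k^{2k+1})_{k\ge1}$ is strongly accretive and is unbounded on $B_2$. The Corollary applies to every $x_0$. Theorem C and the theorem of [13] do not apply, and neither does the corollary in [1] when $\|x_0\|\ge2$. On the other hand, our $T(x_0)$ in the unbounded case comes from a compactness argument and is not given by a formula.

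The alternative "bounded or accretive" cannot be weakened to "quasi-accretive". On $\mathbb R$, put $A(1-2/k)=k^3$ for integers $k\ge4$, and $Ax=x+x^3$ elsewhere. Then $xAx\ge x^2$ for all $x$. Take $x_0=1$ and $c_n=1/(n+k)$. We get $x_1=1-2/k$ and $|x_2|\ge2k$. By induction, $c_nx_n^2\ge3$ and $|x_{n+1}|\ge2|x_n|$ for $n\ge2$. Since $k$ is arbitrary, no $T(1)$ exists.

We now turn to conditions on the operator. For these we need a smoothing lemma.

**Lemma 4** Let $E$ be uniformly smooth, let $U:E\to\mathbb R$ be Lipschitz with constant $L>0$, and let $\delta,\zeta>0$. There is an $L$-Lipschitz function $W$ with uniformly continuous Fréchet derivative such that $|W-U|\le\zeta$ and the following holds. If $x,a\in E$, $\eta>0$ and

$$U(z-ca)\le U(z)-\eta c\qquad(\|z-x\|\le\delta,\ 0<c\le\delta), \tag{8}$$

then $\langle a,W'(x)\rangle\ge\eta-\zeta\|a\|$.

**Proof.** Choose $\varepsilon\in(0,\delta/4]$ with $2L\varepsilon\le\zeta$ and $16L\varepsilon/\delta\le\zeta$. Put $k(x)=2L(\varepsilon^2+\|x\|^2)^{1/2}$. Then $k'(x)=2L\,j(q(x))$, where $q(x)=x(\varepsilon^2+\|x\|^2)^{-1/2}$ is a Lipschitz map into the unit ball. So $k'$ is uniformly continuous on $E$. Let $\omega$ be its modulus of continuity.

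For $h\in E$ and $\lambda\in[0,1]$, write

$$\Delta g(x)=\lambda g(x+(1-\lambda)h)+(1-\lambda)g(x-\lambda h)-g(x),\qquad\sigma=\lambda(1-\lambda)\|h\|\,\omega(\|h\|).$$

Let $\mathcal S$ be the class of functions $g:E\to\mathbb R$ with $\Delta g\ge-\sigma$ for all $h,\lambda$. This class is convex. It is closed under translations, under addition of constants, and under pointwise suprema that are everywhere finite. By the mean value theorem it contains $k$ and $-k$. Define

$$f(x)=\inf_w\{U(x-w)+k(w)\},\qquad W=\sup\{g\in\mathcal S:g\le f\}.$$

The function $f$ is $L$-Lipschitz, and $U\le f\le U+2L\varepsilon$. Also $-f=\sup_w\{-U(w)-k(\cdot-w)\}\in\mathcal S$, so $\Delta f\le\sigma$. Each function $U(w)-k(\cdot-w)$ belongs to $\mathcal S$ and lies below $f$. Hence $U-2L\varepsilon\le W\le f$. Thus $|W-U|\le\zeta$, and $W$ is the largest member of $\mathcal S$ below $f$.

*Smoothness.* For fixed $h$ and $\lambda$, both $W(\cdot+h)-L\|h\|$ and $W+\Delta W-\sigma$ belong to $\mathcal S$ and lie below $f$. By maximality, $W$ is $L$-Lipschitz and $\Delta W\le\sigma$. Hence $|\Delta W|\le\sigma$. At the point $x+\lambda h$ this gives

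$$\Big|W(x+h)-W(x)-\frac{W(x+\lambda h)-W(x)}\lambda\Big|\le\|h\|\omega(\|h\|).$$

Replacing $h$ by $th$ shows that the one-sided difference quotients of $W$ are Cauchy as $t\downarrow0$. Their limit $D(x,h)$ satisfies

$$|W(x+h)-W(x)-D(x,h)|\le\|h\|\omega(\|h\|). \tag{9}$$

It is positively homogeneous in $h$, and $|D(x,h)|\le L\|h\|$. The bound $|\Delta W|\le\sigma$, used with $\lambda=\frac12$ at the midpoint of $x+th$ and $x+th'$, shows as $t\downarrow0$ that $D(x,\cdot)$ is additive. So it is the Fréchet derivative $W'(x)$.

Let $\|h\|=\|x-y\|=t$. Expanding $W(y+h)-W(y)$ by (9), once about $y$ and once about $x$, gives $\|W'(x)-W'(y)\|\le4\omega(2t)$.

*The directional inequality.* The construction commutes with translations and with addition of constants, so we may assume $x=0$ and $U(0)=0$. Then $f\ge U\ge-k/2$ and $W(0)\le2L\varepsilon$. Also, (8) implies $\eta\le L\|a\|$.

If $\|w\|>2\varepsilon$, then $U(z-w)+k(w)\ge U(z)+L\|w\|>U(z)+k(0)$. So the infimum defining $f$ may be restricted to $\|w\|\le2\varepsilon\le\delta/2$.

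Fix $0<c\le\delta$. For $\|z\|\le\delta/2$, (8) now gives $f(z-ca)+\eta c\le f(z)$. For $\|z\|>\delta/2$ we have $k(z)\ge L\delta$ and $f(z-ca)+\eta c\le f(z)+2Lc\|a\|$. Thus, with $\theta=2c\|a\|/\delta$, the function $g=W(\cdot-ca)+\eta c\in\mathcal S$ satisfies $g\le f+\theta k$ everywhere. Consequently

$$\frac{g-2\theta k}{1+2\theta}\le\frac{f-\theta k}{1+2\theta}\le f .$$

The left side is a convex combination of $g$ and $-k$. It therefore belongs to $\mathcal S$ and is at most $W$. Evaluating at $0$, we obtain

$$W(-ca)+\eta c\le W(0)+2\theta\big(W(0)+k(0)\big)\le W(0)+8L\varepsilon\theta\le W(0)+\zeta c\|a\|.$$

Divide by $c$ and let $c\to0$. ∎

**Theorem 2** Let $E$ be a real superreflexive Banach space, let $A:E\to E$ be any operator, and let $x^*\in N(A)$. The process (4) converges uniformly to $x^*$ if and only if $A$ is bounded and there are a potential $V$ at $x^*$ and $\varphi\in\Phi$ such that (5) holds for all $x\in D(A)$.

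The same is true if, instead of being defined on all of $E$, $A$ has bounded domain and bounded range.

**Proof.** Both conditions are invariant under equivalent renorming, so we may assume that $E$ is uniformly smooth.

**Necessity** Assume (U).

**Claim 1** *$A$ is bounded, and for each $R>0$ there are $\delta,K>0$ such that all $\delta$-orbits starting in $B_R$ stay in $B_K$.*

This is clear if the domain and range are bounded. Let $D(A)=E$, and take $\delta,\tau$ from (U) for the pair $(R,1)$. Let $P(t)$ be the set of all points $x_n$ with $t_n\ge t$ on $\delta$-orbits starting in $B_R$. Then $P(\tau)\subset B_1$.

Suppose that $P(t)\subset B_K$ and $x\in P(t-\delta/2)$. Both $x-\frac\delta2Ax$ and $x-\delta Ax$ belong to $P(t)$. Hence $\|x\|\le3K$ and $\|Ax\|\le4K/\delta$. After finitely many repetitions, we find that $P(0)$ and $A(P(0))$ are bounded. Since $B_R\subset P(0)$, the claim follows.

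**Claim 2** *For each $r>0$ there is $s(r)\in(0,r]$ such that, for small $\delta$, all $\delta$-orbits starting in $B_{s(r)}$ stay in $B_r$. One can arrange that $s(r)\to\infty$ as $r\to\infty$.*

Take $\delta\le1$ and $\tau$ from (U) for the pair $(1,r)$. A $\delta$-orbit starting in $B_\delta$ can be preceded by stationary steps of total length at least $\tau$, using $y_n=0$ and $e_n=0$. It therefore lies entirely in $B_r$. So some positive radii have the required property. Let $s(r)$ be half their supremum. By Claim 1, $s(r)\to\infty$.

**Claim 3** *For each $r>0$ there is a bounded function $V_r\ge0$, with bounded and uniformly continuous derivative, such that*

*(a) $V_r=0$ on $B_{s(r)}$, and $V_r(x)\ge1$ for $\|x\|\ge4r$;*

*(b) $\langle Ax,V_r'(x)\rangle\ge0$ for all $x\in D(A)$, and $\langle Ax,V_r'(x)\rangle\ge1$ if in addition $4r\le\|x\|\le8r$.*

Write $s=s(r)$. By Claims 1 and 2 and by (U), choose first $K\ge8r$, and then $\delta\in(0,s/4)$ and $\tau>0$, so that $2\delta$-orbits have the following properties:

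- those starting in $B_s$ stay in $B_r$;
- those starting in $B_{8r}$ stay in $B_K$;
- those starting in $B_{K'}$, where $K'=K+3r$, lie in $B_{s/4}$ whenever $t_n\ge\tau$.

Let $M>0$ bound $\|Ay\|$ on $D(A)\cap B_{K'+\delta}$, and put

$$\Omega=\{x:s/2\le\|x\|\le K'\},\qquad\eta=\frac\delta{\tau+\delta},\qquad L=2+M+\frac{K'}\delta .$$

A *chain from $x$* consists of points $z_0=x,z_1,\dots,z_N$, with $N\ge0$, and data satisfying

$$z_{n+1}=u_n-c_nAy_n,\qquad u_n\in\Omega,\quad y_n\in D(A),\quad\|y_n-u_n\|\le\delta,\quad0<c_n\le\delta .$$

Its *duration* is $t=\sum_{n<N}c_n$ and its *total jump* is $J=\sum_{n<N}\|u_n-z_n\|$. Define

$$U(x)=\sup\{\|z_N\|+\eta t-LJ\},$$

the supremum being over all chains from $x$. The chain with $N=0$ gives $U(x)\ge\|x\|$.

We first show that every chain satisfies

$$\eta t\le\delta+J. \tag{10}$$

Split the indices $0,\dots,N-1$ into consecutive blocks. A block beginning at $m$ ends at the largest $l<N$ with $\sum_{m<n\le l}\|u_n-z_n\|\le\delta$. For every block but the last, the sum over $m<n\le l+1$ exceeds $\delta$. These index ranges are disjoint, so there are at most $1+J/\delta$ blocks.

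Within a block, put $\tilde x_m=u_m$ and $\tilde x_{n+1}=\tilde x_n-c_nAy_n$. Then $u_n-\tilde x_n=\sum_{m<i\le n}(u_i-z_i)$. So $\tilde x_m,\dots,\tilde x_l$ is a $2\delta$-orbit starting in $B_{K'}$, and $\|\tilde x_l\|\ge s/2-\delta>s/4$. It follows that $c_m+\dots+c_{l-1}<\tau$. Each block thus has duration at most $\tau+\delta$, which proves (10).

Next we bound $U$. If $J>\delta$, then (10) gives

$$\|z_N\|+\eta t-LJ\le K'+\delta M+\delta-(L-1)J\le0 .$$

If $J\le\delta$, the recursion $\tilde x_0=x$, $\tilde x_{n+1}=\tilde x_n-c_nAy_n$ defines a $2\delta$-orbit with $\|z_N-\tilde x_N\|\le\delta$. In this case (10) gives $\|z_N\|+\eta t-LJ\le\|\tilde x_N\|+2\delta$. Therefore

$$U\le2r\ \text{ on }B_s,\qquad U\le K+r\ \text{ on }B_{8r}. \tag{11}$$

Moving the initial point of a chain from $x$ to $x'$ changes its value by at most $L\|x-x'\|$. Hence $U$ is finite everywhere and $L$-Lipschitz. Prefixing to a chain a step with $u_0=z_0=z$ gives

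$$U(z-cAy)\le U(z)-\eta c\qquad(z\in\Omega,\ y\in D(A),\ \|y-z\|\le\delta,\ 0<c\le\delta). \tag{12}$$

Let $W$ be given by Lemma 4 with $\zeta=\min\{r/2,\eta/(2M)\}$. Suppose that $x\in D(A)$ and $3r\le W(x)\le K+2r$. By (11) and $U\ge\|\cdot\|$, we have $s<\|x\|\le K+\frac52r$. So the ball of radius $\delta$ about $x$ lies in $\Omega$. By (12) and Lemma 4,

$$\langle Ax,W'(x)\rangle\ge\eta/2 .$$

Moreover, $W\le\frac52r$ on $B_s$, $W(x)\ge\frac72r$ for $\|x\|\ge4r$, and $W\le K+\frac32r$ on $B_{8r}$.

Choose a $C^2$ function $\chi$ that equals $0$ on $(-\infty,3r]$, equals $1$ on $[K+2r,\infty)$, and has $\chi'>0$ in between. Then $\chi'$ has a positive minimum on $[\frac72r,K+\frac32r]$. A sufficiently large multiple of $\chi\circ W$ has all the properties required of $V_r$. This proves Claim 3.

We now put

$$V=\sum_{i\in\mathbb Z}\alpha_iV_{2^i},$$

where $\alpha_i=2^i$ for $i\ge0$ and $\alpha_i=2^i/(1+\sup V_{2^i}+\sup\|V'_{2^i}\|)$ for $i<0$. The part of the series with $i<0$ converges uniformly, and so does its derivative. On a bounded set only finitely many terms with $i\ge0$ are nonzero, since $s(2^i)\to\infty$. Also $V(0)=0$, and $V(x)\ge\alpha_i$ for $\|x\|\ge2^{i+2}$. Thus $V$ is a potential.

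For $x\in D(A)$ with $2^{i+2}\le\|x\|\le2^{i+3}$ we have $\langle Ax,V'(x)\rangle/\|x\|\ge\alpha_i2^{-i-3}$, and this bound equals $1/8$ when $i\ge0$. Hence

$$\psi(t)=\inf\Big(\{1\}\cup\big\{\langle Ax,V'(x)\rangle/\|x\|:x\in D(A),\ \|x\|\ge t\big\}\Big)$$

is positive and nondecreasing for $t>0$. Inequality (5) holds with $\varphi(0)=0$ and $\varphi(t)=t\psi(t)/(1+t)$.

**Sufficiency** This is Lemma 2(a). ∎

**Remark 2** One cannot always take $V'=j$. In the Euclidean plane let $A(u,v)=(-v,u+v)$. Since $\langle Ax,x\rangle=v^2$, this operator is accretive, but it fails Condition I and is not $\varphi$-strongly quasi-accretive. For $V=u^2+uv+v^2$, however, $\langle Ax,V'(x)\rangle=V(x)\ge\frac12\|x\|^2$.

For a quasi-accretive operator on a uniformly smooth space, the necessary change in $j$ is small. If $V$ satisfies (5), then so does $\frac12\|x-x^*\|^2+\varepsilon V(x)$, with $\varepsilon\varphi$ in place of $\varphi$, for every $\varepsilon>0$.

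**Remark 3** Theorem 2 fails in every Banach space that is not superreflexive. For $A=I$ and $\delta\le1$, every $\delta$-orbit satisfies $\|x_n\|\le e^{-t_n}\|x_0\|+2\delta$, so (U) holds in any space. If a potential exists, composing it with a smooth cut-off gives a nonzero function with bounded support and uniformly continuous derivative. Such a function exists only on superreflexive spaces [3, Chapter V, §3].

**Remark 4** Uniformity cannot be omitted from Theorem 2, even for the operators of Theorem C. Let $\{b_k\}$ be the unit vectors of $\ell^2$. Put $Ab_k=b_k/k$, and $Ax=x$ elsewhere. For every potential, $\langle Ab_k,V'(b_k)\rangle\to0$, so (5) cannot hold on $E$.

Nevertheless, with $\delta=1/5$, every $\delta$-admissible orbit converges to $0$. Indeed, after a step with $y_m=b_k$, the orbit is within $3\delta$ of the segment $[0,b_k]$. It remains so during all steps with $Ay_n=y_n$. Since $4\delta<1$, no other unit vector can then occur among the $y_n$. Hence, for one fixed $k$, we have $\|x_{n+1}\|\le(1-c_n/k)\|x_n\|+2c_n\delta_n$ for all $n$, and so $x_n\to0$.

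For accretive operators, a local form of the criterion needs neither uniformity nor boundedness.

**Theorem 3** Let $E$ be a real uniformly smooth Banach space, let $A:E\to E$ be accretive, and let $x^*\in N(A)$. The following are equivalent.

(a) For every $x_0$ there is $T(x_0)>0$ such that every $T(x_0)$-admissible orbit starting at $x_0$ converges strongly to $x^*$.

(b) There are a point $x_0$, a positive sequence $c_n\to0$ with $\sum c_n=\infty$, and $T>0$ such that the sequence $x_{n+1}=x_n-c_n(Ax_n+e_n)$ converges strongly to $x^*$ whenever $e_n\to0$ and $\sup\|e_n\|\le T$.

(c) As $t\to\infty$, $S(t)x=\lim_{m\to\infty}(I-\frac tmA)^mx$ tends to $x^*$, uniformly for $x$ in some ball about $x^*$.

(d) There are a potential $V$ at $x^*$ and $\varphi\in\Phi$ such that (5) holds on some ball about $x^*$.

**Proof.** By Lemma 1, fix $\rho>0$ such that $A$ is bounded on $B_{5\rho}$. Since $\|S(t)x\|\le\|x\|$, Lemma 3(b) applies with the same $\delta$ to all $x\in B_\rho$.

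**(a) ⇒ (b)** This is immediate.

**(b) ⇒ (c)** Suppose that (c) fails. Then there is $\varepsilon\in(0,\rho)$ such that, for arbitrarily large $\tau$, some $v\in B_\rho$ has $\|S(\tau)v\|>3\varepsilon$.

Let $0<\mu<1$. We show that any finite list of errors of norm at most $T$ can be extended, by finitely many errors of norm at most $3\mu\rho$, so that a later iterate has norm at least $\varepsilon$.

Choose $\tau$ and $v$ as above, with $4\rho^2e^{-2\mu\tau}\le\varepsilon^2/2$. Continue the list with zero errors up to a large index $N$. By (b), $x_N\in B_\rho$ for all large $N$.

Let $v_N=v$ and $v_{n+1}=v_n-c_nAv_n$, and let $N'$ be the first index with $t_{N'}-t_N\ge\tau$. If $N$ is large, Lemma 3(b) and the continuity of $t\mapsto S(t)v$ give

$$v_n\in B_{2\rho}\quad(N\le n\le N'),\qquad\|v_{N'}\|\ge2\varepsilon .$$

Put $d_n=x_n-v_n$, and choose $e_n=\mu d_n$ for $N\le n<N'$. Then

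$$d_{n+1}=d_n-c_n(Ax_n-Av_n+\mu d_n).$$

As long as $\|d_n\|\le3\rho$, we have $x_n\in B_{5\rho}$, so the vector in parentheses is bounded independently of $N$. For large $N$ we have $2\mu c_n\le1$, and (1), accretivity and the uniform continuity of $j$ yield

$$\|d_{n+1}\|^2\le(1-2\mu c_n)\|d_n\|^2+\mu c_n\varepsilon^2 .$$

Since $\|d_N\|\le2\rho$, induction gives

$$\|d_n\|^2\le4\rho^2e^{-2\mu(t_n-t_N)}+\varepsilon^2/2\le9\rho^2\qquad(N\le n\le N').$$

Thus $\|d_{N'}\|\le\varepsilon$ and $\|x_{N'}\|\ge\varepsilon$, as required.

Repeat this construction with $\mu=\mu_k\to0$, where $3\mu_k\rho\le T$. The resulting errors tend to zero, and $\|x_n\|\ge\varepsilon$ infinitely often. This contradicts (b).

**(c) ⇒ (d)** Choose $r\le\rho/2$ such that $S(t)\to0$ uniformly on $B_{2r}$. Let $A_0=A|_{B_r}$, which has bounded domain and range. By Theorem 2, it suffices to verify (U) for $A_0$.

Given $\varepsilon>0$, choose $\tau>0$ with $S(t)B_{2r}\subset B_{\varepsilon/2}$ for all $t\ge\tau$. By Lemma 3(b), choose $\delta\le\min\{1,r\}$ such that every $\delta$-orbit starting at a point $x\in B_{2r}$ stays within $\varepsilon/2$ of $S(t_n)x$ for $t_n\le\tau+1$.

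Consider a $\delta$-orbit of $A_0$ and an index $n$ with $t_n\ge\tau$. There is $m<n$ with $\tau\le t_n-t_m\le\tau+1$. Since $y_m\in B_r$, we have $x_m\in B_{2r}$. Hence

$$\|x_n\|\le\|S(t_n-t_m)x_m\|+\varepsilon/2\le\varepsilon .$$

**(d) ⇒ (a)** Let $A_0$ be the restriction of $A$ to a ball about $0$ on which $A$ is bounded and (5) holds. Let $r$ be given by (L).

We first observe that

$$\|S(\bar t)x\|<r\ \text{ for some }\bar t\quad\Longrightarrow\quad S(t)x\to0 . \tag{13}$$

Indeed, for small $h$, the polygon $p_h$ of Lemma 3 has a vertex in $B_r$ at a time in $[\bar t,\bar t+h]$. From there on, its vertices form an $h$-orbit of $A_0$. Given $\varepsilon$, let $\delta,\tau$ be supplied by Lemma 2(a) for $A_0$ and the pair $(r,\varepsilon)$. For small $h$ we get $p_h(t)\in B_\varepsilon$ for all $t\ge\bar t+\tau+1$. Letting $h\to0$ proves (13).

Let $G=\{x:S(t)x\to0\}$, so that $0\in G$. If $x\in G$ and $\|x'-x\|\le r/2$, then $\|S(t)x'\|<r$ for large $t$, because $S(t)$ is nonexpansive. By (13), $x'\in G$. Hence $G=E$.

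Given $x_0$, choose $\tau$ with $\|S(t)x_0\|\le r/2$ for all $t\ge\tau$. By Lemma 3(b), choose $T(x_0)\le\min\{1,r\}$ such that every $T(x_0)$-orbit starting at $x_0$ stays within $r/2$ of $S(t_n)x_0$ for $t_n\le\tau+1$. An admissible orbit has some $t_n\in[\tau,\tau+1]$, and so it meets $B_r$. By (L), it converges to $0$. ∎

**Remark 5** The form (4) also covers perturbations that do not tend to zero, by a device familiar from stochastic approximation (cf. [10]). Suppose that $z_{n+1}=z_n-c_n(Az_n+\xi_n)$. Put $w_0=0$ and $w_{n+1}=(1-c_n)w_n+c_n\xi_n$. Then $x_n=z_n+w_n$ satisfies (4) with $y_n=z_n$ and $e_n=w_n$. The convergence statements above therefore apply to $\{z_n\}$ as soon as the weighted means $w_n$ are small and tend to zero.
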